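\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Base}{\textsc{Base}}
\newcommand{\Fit}{\textsc{Fit}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The Cost of Subspace Search in Multi-Agent\\ Low-Dimensional Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
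\noindent
We consider the linear bandit of Chawla, Sankararaman and Shakkottai, in which the unknown vector lies in one of $K$ known $m$-dimensional subspaces and $N$ agents gossip subspace indices. Their algorithm pays $O((K/N)m\sqrt T)$ per agent to find the subspace, and the analogy with $K$-armed bandits suggests that $(K/N)\log T$ is the best possible. We show that a typical subspace is far cheaper to find. For every collection of subspaces and every fixed gap, the cost averaged over the true subspace can be reduced to $\exp(O(m+\sqrt{\log K}))\,(\log T)/N$ as $T\to\infty$. Explicit examples, one built from Hermitian forms over finite fields, show that this exponent has the right order for all $m\le\log K$, even with unlimited communication. For well-separated lines and signals of any strength, the factor $K$ is replaced by $K^{1/3}$, which is tight up to $\log K$.
\end{abstract}

\section{Introduction}
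Side information can turn a high-dimensional bandit problem into a low-dimensional one, once the learner knows which piece of it applies. Chawla, Sankararaman and Shakkottai \cite{css} showed how a network of agents can share this search. They view their model as a two-tier problem, with $K$ subspaces acting as the arms of an unstructured bandit and a linear bandit inside each arm. Their SubGoss algorithm explores every subspace forever and divides that work among the agents. Its search cost is therefore proportional to $K/N$.

They also observe that a reward collected in one subspace leaks information about the others, and they treat this as an obstacle. We determine how much this leakage can reduce the search cost. Euclidean geometry forces so much leakage that, in low dimensions, almost all subspaces are much cheaper to find than the best of $K$ arms.

\medskip
\textbf{Model Overview:} There are $N$ agents playing the same stochastic linear bandit. Its parameter $\theta^*\in\R^d$ belongs to one of $K$ known $m$-dimensional subspaces, and an orthonormal basis of each subspace is always available for play. In $T$ rounds, an agent may request $O(\log T)$ messages of $\log_2K+1$ bits from random neighbors. We study the regret that is added by not knowing the subspace.

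\medskip
\textbf{Motivating Example:} Take the lines spanned by $u_1=e_1$ and by $u_k=(e_1+\sqrt3e_k)/2$ for $2\le k\le K$. If $\theta^*=u_1/2$, then the rival parameter $u_k$ gives the same mean reward as $\theta^*$ at every basis vector except $u_k$. Each rival needs its own test, as in a $K$-armed bandit. If instead $\theta^*$ lies on line $2$, two actions test all rivals at once, because the ratio $\ip{u_2}{\theta}/\ip{u_1}{\theta}$ equals $2$ on that line and $1/2$ on every other. Lines $3,\dots,K$ are equally easy. So only one line is hard to find. Can the subspaces be placed so that most of them are hard?

\medskip
Our \textbf{main contributions} answer this question.

\medskip
\textbf{1. The CertGoss Algorithm:} We give a gossip algorithm whose search cost is asymptotically $O(C(\theta^*)(\log T)/N)$ per agent (Theorem~\ref{thm:alg}). Here $C(\theta^*)$ measures how many plays of basis vectors are needed to rule out all wrong subspaces. This step uses standard ideas and reduces the question to geometry.

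\medskip
\textbf{2. Lower bounds for every subspace at once:} We construct $K$ subspaces, each containing a parameter with constant gap at which the per-agent regret is $\Omega(4^{\sqrt{\log_2K}}(\log T)/N)$. This holds for every algorithm with regret $T^{1/2+o(1)}$, however much the agents communicate. A second construction gives an average coefficient of order $\min\{e^{m/16},K\}/N$ (Theorem~\ref{thm:lower}).

\medskip
\textbf{3. These examples are extremal:} For every collection of subspaces, in any ambient dimension and at any fixed gap, the average of $C$ is at most $\exp(O(m+\sqrt{\log K}))$ (Theorem~\ref{thm:avg}). For separated lines, without a lower bound on the signal, the optimal growth is $K^{1/3}$ up to a logarithm (Theorem~\ref{thm:lines}).

\medskip
\noindent\textbf{Related Work:} Gossiping agents in a $K$-armed bandit can each achieve regret of order $\lceil K/N\rceil\log T$ \cite{gosine}, and the asymptotically optimal constant is attained in \cite{ngr}. Later lower bounds for distributed linear bandits concern the number of bits exchanged \cite{amani,salgia}. Ours do not restrict communication.

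For a structured bandit with finitely many arms, the optimal coefficient of $\log T$ is the value of the Graves--Lai program \cite{gl}; see \cite{end,ossb,crop} for algorithms. Our $C(\theta)$ is a relative of this program and of Chernoff's \cite{chernoff}, and CertGoss follows the pattern of guessing and then verifying \cite{chernoff,karnin}. These works characterize the coefficient one instance at a time. Our question is how large it can be at many instances simultaneously.

The closest result of that kind that we know is due to Kushilevitz, Linial, Rabinovich and Saks \cite{klrs}. In any family of $K$ binary vectors, a member can be told from all others by $O(\sqrt K)$ coordinates on average, and this is tight. This quantity is now called the average teaching dimension \cite{lsw}. In the model of \cite{css}, the hypotheses also supply the measurements, and this leads to smaller rates. To our knowledge, no bound sublinear in $K$ and free of $d$ was known for that model.

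Our upper bounds adapt a way of counting closed walks from extremal graph theory. The Cauchy--Schwarz argument in Lemma~\ref{lem:far} follows Janzer \cite{janzer}, and the degree weights follow \cite{kllt,js}. Lemma~\ref{lem:slow} is an instance of reflection positivity. The Hermitian forms graph is classical \cite[Section~9.5]{bcn}, and its use here was suggested by the short code graph \cite{short}.

\section{Problem Setup}
An \emph{arrangement} consists of $K\ge2$ subspaces $V_1,\dots,V_K\subset\R^d$ of dimension $m$, any two of which meet only at $0$, together with an orthonormal basis of each. We call the $Km$ basis vectors \emph{probes} and denote their set by $\cB$. Let $P_k$ be the orthogonal projection onto $V_k$, and put
\[
\Theta_k=\{\theta\in V_k:\|\theta\|\le1\},\qquad \Theta=\bigcup_k\Theta_k,\qquad \Alt_k=\bigcup_{l\ne k}\Theta_l .
\]
The \emph{gap} of a nonzero $\theta\in\Theta_k$ is $\Delta(\theta)=\min_{l\ne k}\|\theta-P_l\theta\|>0$, as in \cite{css}.

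The unknown vector is a nonzero $\theta^*\in\Theta_{k^*}$. The action sets $\cA_t$ are compact subsets of the unit ball that contain $\cB$ and are fixed in advance. At time $t$, agent $i\in[N]$ plays $a^{(i)}_t\in\cA_t$ and observes $\ip{a_t^{(i)}}{\theta^*}+\eta_t^{(i)}$. We take the noise to be centered, $1$-sub-Gaussian, and independent across agents and times.

\medskip
\textbf{Collaboration among Agents:} When agent $i$ requests a message, the sender is drawn independently from row $i$ of a known irreducible stochastic matrix $G$. Define
\[
p_G=\min_{\emptyset\ne S\subsetneq[N]}\Big\{1-\prod_{i\notin S}\Big(1-\sum_{j\in S}G(i,j)\Big)\Big\}>0,
\]
with $p_G=1$ if $N=1$. When every agent makes a request, a rumor that is known to some but not all agents reaches a new one with probability at least $p_G$. The complete graph has $p_G\ge1-1/e$.

\medskip
\textbf{Performance Metric:} The regret of agent $i$ is $R_T^{(i)}=\sum_{t\le T}\max_{a\in\cA_t}\ip{a-a_t^{(i)}}{\theta^*}$, and we write $\bar R_T(\theta^*)=\frac1N\sum_i\E[R_T^{(i)}]$.

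The benchmark is any single-agent algorithm $\Base(k)$ that is told that $\theta^*\in\Theta_k$. Let $R_T^{\rm base}$ bound the expected regret of $\Base(k^*)$ when it is run on any fixed subset of the first $T$ rounds. Projected LinUCB with the doubling trick gives $R_T^{\rm base}=O(m\sqrt T\log T)$ \cite{oful,css}.

\medskip
\textbf{Certification Cost:} For a nonzero $\theta\in\Theta_k$, let
\begin{equation}\label{eq:C}
C(\theta)=\min\Big\{\sum_{a\in\cB}\lambda_a:\ \lambda\ge0,\ \ \sum_{a\in\cB}\lambda_a\ip{a}{y-\theta}^2\ge1\ \text{ for all }y\in\Alt_k\Big\}.
\end{equation}
Exploring all subspaces equally gives $C(\theta)\le2Km/\Delta(\theta)^4$ (Lemma~\ref{lem:basic}).

\section{CertGoss Algorithm}
\textbf{Key Ideas and Intuition:} A rough estimate of $\theta^*$ is cheap. The expensive part is to drive the probability of choosing a wrong subspace down to $1/T$. Each agent uses its rough estimate to solve \eqref{eq:C}, and runs a short test that a wrong subspace passes with probability at most $T^{-1/N}$. Gossip then checks that all $N$ tests accepted the same subspace.

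\subsection{Description}
The subroutine $\Fit(n)$ plays every probe $n$ times and computes the mean rewards $\bar r_a$. It returns a minimizer $\hat\theta$ of $\max_{a\in\cB}|\bar r_a-\ip a\theta|$ over $\theta\in\Theta$, and an index $\hat k$ with $\hat\theta\in\Theta_{\hat k}$.

Each agent keeps one copy of $\Base(k)$ for each $k$. A copy sees only the rounds given to it and is paused in between. Phase $j=1,2,\dots$ lasts $T_j=2^{2^j}$ rounds. With $L=\log T_j$ and $\beta=8L/N$, every agent does the following, stopping early if the phase ends.
\begin{enumerate}
\item \textsc{Guess.} Compute $(\hat\theta,\hat k)$ by $\Fit(\lceil\sqrt L\rceil)$. If $\hat\theta=0$ or $C(\hat\theta)>L$, set the state to $\bot$ and skip Step~2.
\item \textsc{Certify.} Let $\lambda$ solve \eqref{eq:C} at $\hat\theta$. Play each probe $n_a=\lceil\beta\lambda_a\rceil$ times, obtaining new means $\bar r_a$. Set the state to $\hat k$ if $\sum_{a:n_a>0}n_a(\bar r_a-\ip a{\hat\theta})^2\le\beta/4$, and to $\bot$ otherwise.
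\item \textsc{Gossip.} Steps 1 and 2 end by round $t_0=Km(\lceil\sqrt L\rceil+1)+\lceil\beta L\rceil$ of the phase. As soon as they end, play $\Base(\hat k)$ until round $t_0+s$, where $s=\lceil4L/p_G\rceil$. In each of the last $s$ rounds, request the state that a random neighbor held at the start of the round. If it differs from the agent's own state, set the latter to $\bot$.
\item \textsc{Exploit.} If the state is $\bot$, recompute $\hat k$ by $\Fit(\lceil L^2\rceil)$. Play $\Base(\hat k)$ for the rest of the phase.
\end{enumerate}

\noindent\textbf{Remark:} A message takes one of $K+1$ values, and an agent makes $O(p_G^{-1}\log T)$ requests by time $T$. So CertGoss respects the communication constraints of \cite{css}. Unlike SubGoss, it does not confine an agent to a small active set of subspaces.

\section{Main Results}
\begin{theorem}\label{thm:alg}
Suppose all agents run CertGoss. There is a constant $c_0$, depending on the arrangement, $\theta^*$ and $G$, such that for every agent $i$ and every $T$,
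\[
\E[R_T^{(i)}]\le\underbrace{R_T^{\rm base}}_{\text{Known subspace}}+\underbrace{\frac{128\,\|\theta^*\|\,C(\theta^*)}{N}\log T}_{\text{Cost of subspace search}}+\underbrace{10Km\sqrt{\log T}+c_0}_{\text{Lower order in }T}.
\]
\end{theorem}

For the lower bounds, the noise is standard Gaussian and the agents may share all their observations instantly. Call an algorithm \emph{admissible} if $\bar R_T(\theta)\le T^{1/2+o(1)}$ for each nonzero $\theta\in\Theta$. Any algorithm that meets or improves the guarantee of \cite{css} is admissible.

\begin{theorem}\label{thm:lower}
In each case below, there are an arrangement and a finite set $\cA\supseteq\cB$ of unit vectors with the following property. If $\cA_t\supseteq\cA$ for all $t$, then for every $N$ and every admissible algorithm, each of the indicated vectors $\theta$ satisfies
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac{\bar R_T(\theta)}{\log T}\ge\frac{\|\theta\|D}{3N},\qquad C(\theta)\ge\frac{2D}3,\qquad \Delta(\theta)\ge\frac{\sqrt3}2\|\theta\|.
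\end{equation}
\begin{enumerate}
\item[(a)] Let $q\ge2$ be a power of two, $m,n\ge1$ and $K=q^{n^2}$. Every subspace contains such a $\theta$, with $\|\theta\|=1/q$ and $D\ge q^{2n-1}/2$. Unit vectors from different subspaces have inner product at most $1/q$.
\item[(b)] Let $m\ge1$ and let $F$ be an integer with $1\le F\le\min\{e^{m/16},K/2\}$. Then $F$ of the subspaces contain such a $\theta$, with $\|\theta\|=1/2$ and $D\ge K/2$.
\end{enumerate}
\end{theorem}

Part (b) with $F=1$ shows that a single subspace can cost $\Omega((K/N)\log T)$. Any improvement of the factor $K$ must therefore concern most subspaces, or their average. The next two theorems give such improvements for every arrangement.

\begin{theorem}\label{thm:avg}
Consider any arrangement, any $\Delta\in(0,1]$ and any $I\subseteq[K]$. For each $k\in I$, choose any $\theta_k\in\Theta_k$ with gap at least $\Delta$. Then
\begin{equation}\label{eq:avg}
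\frac1K\sum_{k\in I}C(\theta_k)\le\frac{512\,m}{\Delta^6}\Big(\frac9\Delta\Big)^m\exp\Big(2\sqrt{\log K\,\log(32/\Delta^2)}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lines}
Let $m=1$, and suppose the probes satisfy $|\ip{u_k}{u_l}|\le\kappa<1$ for $k\ne l$. Choose any nonzero $\theta_k\in\Theta_k$ for $k\in[K]$, and let $\rho=\min_k\|\theta_k\|$. Then, for a universal constant $c$,
\[
\frac1K\sum_{k=1}^K\|\theta_k\|^2C(\theta_k)\le\frac{c}{(1-\kappa)^4}\min\bigg\{K^{1/3}\log K,\ \exp\bigg(2\sqrt{\log K\,\log\frac{16}{(1-\kappa)\rho}}\bigg)\bigg\}.
\]
\end{theorem}

\noindent\textbf{Remarks:}

1. \textbf{The exponent $1/3$ is optimal.} Let $m=1$, $\kappa=1/2$ and $\|\theta_k\|=\rho$ for all $k$. An unstructured bandit with gaps of order $\rho$ costs $K(\log T)/(\rho N)$ per agent. By Theorems~\ref{thm:alg} and~\ref{thm:lines}, the factor $K$ can be replaced on average by $O(K^{1/3}\log K)$. Theorem~\ref{thm:lower}(a) with $n=3$ has $K=q^9$ and $\rho=1/q$, and forces a coefficient of at least $K^{1/3}/(6\rho N)$ on every line.

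2. \textbf{The constant $2$ in Theorem~\ref{thm:lines} is optimal.} In Theorem~\ref{thm:lower}(a), every line has $\rho^2C(\theta)\ge\frac13\rho^3\exp(2\sqrt{\log K\log(1/\rho)})$. Let $n\to\infty$ and then $q\to\infty$.

3. \textbf{The lower bounds are due to the search.} Take $\cA_t=\cA$ in Theorem~\ref{thm:lower}. For every parameter in an indicated subspace, one of the $2m$ signed probes of that subspace is optimal. So a lone agent who is told the subspace can run UCB on them, with regret $O(m(\log T)/\|\theta\|)$ at $\theta$, whatever $K$ is.

4. \textbf{Scope.} Our results concern the coefficient of $\log T$. It is of leading order for fixed finite action sets, such as those simulated in \cite{css}. When $R_T^{\rm base}$ grows like $\sqrt T$, Theorem~\ref{thm:alg} makes the search a lower-order term. We do not optimize the initial cost, which is at least linear in $K$ in Theorem~\ref{thm:alg}.

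\subsection{Proof Sketch}
By duality, $C(\theta)$ is large when $\theta$ has many rivals $y$ whose differences $y-\theta$ are nearly orthogonal. In the Hermitian forms graph, every vertex has such a family of rivals among its neighbors. This gives Theorem~\ref{thm:lower}(a).

For the upper bounds, join each $\theta_k$ to its rivals. If the average cost is large, this bipartite graph has a subgraph of large minimum degree $\delta$. Take a random closed walk of length $2\ell$ in it, and compare the differences $y-\theta$ on two opposite edges. Because the $\theta_k$ are separated, nearby edges are positively correlated. The correlation is a log-convex function of the distance along the walk, so it is still $e^{-O(\ell)}$ at the opposite edge. Near-orthogonality, however, bounds it by $(Z_{\ell-1}/(\delta Z_\ell))^{1/2}$, where $Z_\ell$ is the total weight of the closed walks. Hence $Z_{\ell-1}/Z_\ell\ge\delta e^{-O(\ell)}$. These ratios have product at most $K$, so $\delta^\ell e^{-O(\ell^2)}\le K$. Theorem~\ref{thm:avg} takes $\ell\approx\sqrt{\log K}$, and the exponent $1/3$ comes from $\ell=3$.

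\section{Benefit of Collaboration with Many Subspaces}
Fix $0<\Delta\le\sqrt3/4$. Let $\Gamma(K,m)$ be the supremum of the left side of \eqref{eq:avg} over all arrangements, sets $I$ and vectors $\theta_k$.

\begin{corollary}\label{cor}
For large $K$, with implied constants depending only on $\Delta$:
\begin{enumerate}
\item[(a)] if $1\le m\le\log K$, then $\Gamma(K,m)=\exp\big(\Theta(m+\sqrt{\log K})\big)$;
\item[(b)] if $m\ge16\log K$, then $K/9\le\Gamma(K,m)\le2Km/\Delta^4$.
\end{enumerate}
For suitable action sets, the lower bounds persist up to a factor of $4$ when $C(\theta_k)$ is replaced by $N\liminf_T\bar R_T(\theta_k)/\log T$, for any admissible algorithm.
\end{corollary}
\begin{proof}
The upper bounds come from Theorem~\ref{thm:avg} and Lemma~\ref{lem:basic}. For the lower bounds, use Theorem~\ref{thm:lower}(a) with $q=2$ and $n=\lfloor\sqrt{\log_2K}\rfloor$. Take $\lfloor K/2^{n^2}\rfloor$ mutually orthogonal copies, and add further orthogonal subspaces to reach $K$. The proof of \eqref{eq:lower} is unaffected, and the copies contain at least half of the subspaces. So $\Gamma\ge4^{n-1}/3$. Theorem~\ref{thm:lower}(b) gives $\Gamma\ge\frac13\lfloor\min\{e^{m/16},K/2\}\rfloor$. This proves (b), and the geometric mean of the two bounds proves (a). The last assertion follows from \eqref{eq:lower} with $\|\theta\|=1/2$.
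\end{proof}

Two \textbf{observations} follow.

(i) For constant $m$, bringing the average per-agent search cost down to $O(\log T)$ takes $N=\exp(\Theta(\sqrt{\log K}))$ agents in the worst arrangement. The unstructured view calls for $N$ of order $K$, which is the regime highlighted in \cite{css}.

(ii) The average cost is $K^{o(1)}$ for all arrangements exactly when $m=o(\log K)$. The first tier can behave like a $K$-armed bandit at a typical subspace only when $m$ is at least of order $\log K$.

\section{Conclusions and Open Problems}
We determined how far leakage between subspaces can lower the average cost of subspace search. At a fixed gap and for $m\le\log K$, the factor $K$ becomes $\exp(\Theta(m+\sqrt{\log K}))$. For separated lines and arbitrary signals, it becomes $K^{1/3}$ up to a logarithm. We do not know whether that logarithm is needed, or whether the exponent $1/3$ persists for every fixed $m$ when the principal angles are bounded below. It also remains to find the best finite-time form of Theorem~\ref{thm:alg}, in which the agents would share the initial exploration as well.

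\begin{appendices}
\section{Properties of the Certification Cost}
\begin{lemma}\label{lem:basic}
Let $\theta\in\Theta_k$ be nonzero.
\begin{enumerate}
\item[(a)] If $y\in\Theta_l$ and $w=y-\theta$, then $\|w\|^4\le2\|P_kw\|^2+2\|P_lw\|^2$.
\item[(b)] $C(\theta)\le2Km/\Delta(\theta)^4$, and $C$ is continuous on $\Theta_k\setminus\{0\}$.
\item[(c)] There is a finitely supported measure $\nu$ on $\Alt_k$, of total mass $C(\theta)$, such that $\sum_y\nu(y)\|P_l(y-\theta)\|^2\le m$ for every $l\in[K]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), square the inequality $\|w\|^2=\ip{P_lw}{y}-\ip{P_kw}{\theta}\le\|P_lw\|+\|P_kw\|$.

By (a), the weights $\lambda_a=2/\Delta(\theta)^4$ are feasible in \eqref{eq:C}, which gives the bound in (b). By homogeneity,
\[
\frac1{C(\theta)}=\max_p\min_{y\in\Alt_k}\sum_{a\in\cB}p_a\ip a{y-\theta}^2,
\]
where $p$ ranges over distributions on $\cB$. The right side is positive and Lipschitz in $\theta$, so $C$ is continuous.

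For (c), apply the minimax theorem to the convex hull of the compact set $\{(\ip a{y-\theta}^2)_{a\in\cB}:y\in\Alt_k\}$. It gives a finitely supported distribution $\pi$ with $\sum_y\pi(y)\ip a{y-\theta}^2\le1/C(\theta)$ for every probe $a$. Take $\nu=C(\theta)\pi$ and sum over the probes of $V_l$.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}
Fix an agent, and call a round \emph{wasted} if the agent does not give it to $\Base(k^*)$. Rewards in the rounds given to $\Base(k^*)$ never affect which rounds are wasted. Conditioning on the set of wasted rounds therefore shows that the other rounds contribute at most $R_T^{\rm base}$. A wasted round costs at most $2\|\theta^*\|$, so it suffices to count wasted rounds.

Write $C^*=C(\theta^*)$. By Lemma~\ref{lem:basic}(b), there is $0<\epsilon<\Delta(\theta^*)$ with $\epsilon^2C^*\le1/48$ such that every $\theta\in\Theta$ within $\epsilon$ of $\theta^*$ has $C(\theta)\le2C^*$. Such a $\theta$ lies in no subspace other than $V_{k^*}$. Consider a phase $j$ so late that all four steps fit into it, $L\ge2C^*$ and $Km\le\beta C^*$. The earlier phases contribute a constant. In this appendix, $c>0$ and the constants in $O(\cdot)$ depend on the arrangement, $\theta^*$ and $G$.

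\medskip
\emph{Accuracy of $\Fit$.} If every $\bar r_a$ is within $\epsilon^2/(4\sqrt m)$ of its mean, then $|\ip a{\hat\theta-\theta^*}|\le\epsilon^2/(2\sqrt m)$ for every probe. Lemma~\ref{lem:basic}(a) then gives $\|\hat\theta-\theta^*\|\le\epsilon$. Hence the output of $\Fit(n)$ satisfies
\begin{equation}\label{eq:fit}
\PP(\|\hat\theta-\theta^*\|>\epsilon)\le2Km\exp\big(-n\epsilon^4/(32m)\big).
\end{equation}

\emph{The test.} Condition on Step~1. The statistic in Step~2 is $\|b+\xi\|^2$, where $b_a=\sqrt{n_a}\ip a{\theta^*-\hat\theta}$ and $\xi$ has independent $1$-sub-Gaussian coordinates.
\begin{itemize}
\item If $\|\hat\theta-\theta^*\|\le\epsilon$, then $\|b\|^2\le\epsilon^2(2\beta C^*+Km)\le\beta/16$. Rejection requires $\|\xi\|>\sqrt\beta/4$, which has probability at most $2Kme^{-\beta/(32Km)}$.
\item If $\hat k\ne k^*$, then $\theta^*\in\Alt_{\hat k}$, so $\|b\|^2\ge\beta$ by \eqref{eq:C}. Acceptance requires $\ip\xi{b/\|b\|}\le-\sqrt\beta/2$, which has probability at most $e^{-\beta/8}=T_j^{-1/N}$.
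\end{itemize}
Let $\mathcal E$ be the event that every agent has $\|\hat\theta-\theta^*\|\le\epsilon$ in Step~1 and accepts in Step~2. Then $\PP(\mathcal E^c)=O(e^{-c\sqrt L})$. Steps 1 and 2 are independent across agents. By \eqref{eq:fit} and the second case above, the probability that all $N$ agents accept wrong indices is $O(e^{-c\sqrt L})/T_j$.

\medskip
\emph{Gossip.} The set of agents who have heard from a given agent, directly or indirectly, grows with probability at least $p_G$ in each round until it is complete. So the probability that some agent has not heard from some other after $s$ rounds is at most
\[
N\,\PP\big(\mathrm{Bin}(s,p_G)<N\big)\le N2^N\,\E\big[2^{-\mathrm{Bin}(s,p_G)}\big]=N2^N(1-p_G/2)^s\le N2^NT_j^{-2}.
\]
States can change only to $\bot$. If an agent ends Step~3 in state $k\ne\bot$, then every agent it has heard from accepted $k$.

\medskip
\emph{Counting.} On $\mathcal E$, only Steps 1 and 2 are wasted. Otherwise at most $O(L^2)$ rounds precede the final run of $\Base$ in Step~4. That run uses a wrong index only if gossip is incomplete, or all agents accept wrong indices, or $\Fit(\lceil L^2\rceil)$ errs. The expected number of wasted rounds in the phase is therefore at most
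\[
Km(\sqrt L+2)+\frac{16C^*L}N+O\big(L^2e^{-c\sqrt L}+T_j^{-1}+T_je^{-cL^2}\big).
\]
The last term is summable over $j$. For $T>4$, the last phase begun by time $T$ has $L\le2\log T$, and $L$ doubles between phases. Thus $\sum L\le4\log T$ and $\sum(\sqrt L+2)\le5\sqrt{\log T}+O(1)$. Multiplying by $2\|\theta^*\|\le2$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}
\subsection{A Change of Measure}
Let $\theta\in\Theta_k$ have norm $1/q$, where $q\ge2$. A \emph{star of size $D$} at $\theta$ is a family of unit vectors $y_1,\dots,y_D\in\Alt_k$ whose differences $w_l=y_l-\theta$ satisfy
\[
\ip{w_l}\theta=0\ \text{ for all }l,\qquad\sum_{l=1}^D\ip{w_l}z^2\le\tfrac32\|z\|^2\ \text{ for all }z\in\R^d.
\]
The second condition says that the Gram matrix of the $w_l$ has norm at most $3/2$.

\begin{lemma}\label{lem:star}
If $\theta$ has a star of size $D$, then $C(\theta)\ge2D/3$. Suppose also that every $\cA_t$ contains $q\theta,y_1,\dots,y_D$, and that an algorithm has $\bar R_T\le B$ at each of $\theta,y_1,\dots,y_D$. Then
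\[
\bar R_T(\theta)\ge\frac{2D}{3qN}\log\frac T{16qB}.
\]
\end{lemma}
\begin{proof}
Summing the constraints of \eqref{eq:C} over the $y_l$ gives $D\le\frac32\sum_a\lambda_a$, which is the first claim.

Let $u=q\theta$. Under $\theta$, an action $a$ has regret $g(a)=(1-\ip au)/q$. Since $w_l\perp u$,
\[
\sum_l\ip a{w_l}^2\le\tfrac32(1-\ip au^2)\le3q\,g(a).
\]
Let $\PP_0$ and $\PP_l$ be the laws of the joint history of all agents under $\theta$ and $y_l$. The chain rule gives $\KL(\PP_0\|\PP_l)=\frac12\E_0\sum_{i,t}\ip{a_t^{(i)}}{w_l}^2$, and hence
\begin{equation}\label{eq:kl}
\sum_l\KL(\PP_0\|\PP_l)\le\tfrac32qN\bar R_T(\theta).
\end{equation}
The regrets of any action under $\theta$ and under $y_l$ add up to at least
\[
\frac1q+1-\|\theta+y_l\|=\frac1q+1-\sqrt{1+\frac3{q^2}}\ge\frac1q-\frac3{2q^2}\ge\frac1{4q}.
\]
The Bretagnolle--Huber inequality \cite[Theorem~14.2]{book} states that $\int\min(d\PP_0,d\PP_l)\ge\frac12e^{-\KL(\PP_0\|\PP_l)}$. Therefore $2B\ge\bar R_T(\theta)+\bar R_T(y_l)\ge\frac T{8q}e^{-\KL(\PP_0\|\PP_l)}$. Solve for the divergence and substitute into \eqref{eq:kl}.
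\end{proof}

An admissible algorithm has $B=T^{1/2+o(1)}$, which gives the first inequality of \eqref{eq:lower}. It remains to construct the stars and check the gaps.

\subsection{Proof of Part (a)}
For a matrix $M$ over $\F_{q^2}$, let $M^*$ be its transpose with every entry raised to the power $q$. There are $q^{n^2}$ Hermitian $n\times n$ matrices, that is, matrices with $H^*=H$. For these, $v^*Hv\in\F_q$ for all $v\in\F_{q^2}^n$. Let $\chi:\F_q\to\{\pm1\}$ be a nontrivial additive character. Define real unit vectors, with coordinates indexed by $v\in\F_{q^2}^n$, by
\[
u_H(v)=q^{-n}\chi(v^*Hv).
\]
A Hermitian form of rank $r$ becomes $v_1^{q+1}+\dots+v_r^{q+1}$ after an invertible linear change of variables \cite{bc}. The map $x\mapsto x^{q+1}$ takes each value of $\F_q\setminus\{0\}$ exactly $q+1$ times, so $\sum_{x\in\F_{q^2}}\chi(x^{q+1})=1-(q+1)=-q$. Hence
\begin{equation}\label{eq:herm}
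\ip{u_H}{u_{H'}}=q^{-2n}\sum_v\chi\big(v^*(H-H')v\big)=(-1/q)^{\operatorname{rank}(H-H')}.
\end{equation}
Let the basis of $V_H$ consist of $u_H$ and $m-1$ new coordinate vectors used by no other subspace. Put $\cA=\cB\cup(-\cB)$ and $\theta=u_H/q$. The claims about inner products and about $\Delta(\theta)$ follow from \eqref{eq:herm}.

Choose one nonzero vector $v$ from each of the $(q^{2n}-1)/(q^2-1)$ one-dimensional subspaces of $\F_{q^2}^n$. For each such $v$ and each $c\in\F_q\setminus\{0\}$, let $y_{v,c}=-u_{H+cvv^*}$. The number of these vectors is
\[
D=\frac{q^{2n}-1}{q+1}\ge q^{2n-2}(q-1)\ge\frac{q^{2n-1}}2 .
\]
By \eqref{eq:herm}, $\ip{y_{v,c}}\theta=q^{-2}=\|\theta\|^2$. So $w_{v,c}=y_{v,c}-\theta$ is orthogonal to $\theta$, and
\[
\ip{w_{v,c}}{w_{v',c'}}=(-1/q)^{\operatorname{rank}(cvv^*-c'v'v'^*)}-q^{-2}.
\]
The rank is $2$ when $v\ne v'$, and it is $1$ when $v=v'$ and $c\ne c'$. The Gram matrix is therefore block diagonal, with blocks $(1+q^{-1})\mathrm{Id}-(q^{-1}+q^{-2})\mathbf 1\mathbf 1^\top$. Its largest eigenvalue is at most $1+1/q\le3/2$, so the $y_{v,c}$ form a star. \qed

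\subsection{Proof of Part (b)}
There are unit vectors $v_1,\dots,v_F\in\R^m$ with $|\ip{v_k}{v_{k'}}|\le1/2$ for $k\ne k'$. Indeed, for independent uniform vectors in $\{\pm m^{-1/2}\}^m$, Hoeffding's inequality bounds the probability of failure by $\binom F2\cdot2e^{-m/8}<1$.

Let $D=K-F$. Take mutually orthogonal copies $E_0,\dots,E_D$ of $\R^m$, and write $v^{(l)}$ for the copy of $v$ in $E_l$. For $k\le F$, let the basis of $V_k$ consist of $v_k^{(0)}$ and $m-1$ new coordinate vectors used by no other subspace. For $1\le l\le D$, let
\[
V_{F+l}=\big\{v^{(0)}+\sqrt3\,v^{(l)}:v\in\R^m\big\},
\]
with any orthonormal basis. Unit vectors from different subspaces have inner product at most $1/2$. So this is an arrangement, and $\theta_k=v_k^{(0)}/2$ has gap at least $\sqrt3/4$.

The unit vectors $y_{k,l}=(v_k^{(0)}+\sqrt3v_k^{(l)})/2$, for $1\le l\le D$, form a star at $\theta_k$. Their differences from $\theta_k$ have norm $\sqrt3/2$ and lie in the distinct spaces $E_1,\dots,E_D$. Let $\cA$ consist of $\cB$, $-\cB$ and all the $y_{k,l}$. \qed

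\section{Proofs of Theorems \ref{thm:avg} and \ref{thm:lines}}
\subsection{Definitions and Notation}
Agents play no role in this appendix, and $i,j$ denote vertices. Let $0<\gamma\le1/2$. A \emph{$\gamma$-configuration} is a finite bipartite multigraph with left side $I$, where $|I|\le K$, right side $J$, and edge weights $\mu_e>0$. Each left vertex $i$ carries a vector $x_i$ and each edge $e$ carries a vector $w_e$, all in the unit ball of $\R^d$. We write $e:ij$ to say that $e$ joins $i\in I$ to $j\in J$. Three conditions are required.
\begin{enumerate}
\item[(C1)] $A_{ij}:=\sum_{e:ij}\mu_e\le1$ for all $i,j$.
\item[(C2)] $\sum_{e\ni i}\mu_e\ip{w_e}z^2\le1$ for every $i\in I$ and every vector $z$ carried by a vertex or an edge.
\item[(C3)] If $e:ij$ and $f:i'j$, then $\ip{w_e}{x_{i'}}+\ip{w_f}{x_i}$ is at least $6\gamma$ when $i\ne i'$, and at least $-2\gamma$ when $i=i'$.
\end{enumerate}

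\begin{prop}\label{prop:key}
In every $\gamma$-configuration,
\[
\delta:=\frac{\sum_e\mu_e}{|I|+|J|}\le\min\Big\{K^{1/3}\gamma^{-2},\ \gamma^{-1}\exp\Big(2\sqrt{\log K\,\log(1/\gamma)}\Big)\Big\}.
\]
\end{prop}

To prove this, assume $\delta>0$ and repeatedly delete vertices of weighted degree less than $\delta$, keeping $\delta$ fixed. The deleted weight is less than $\sum_e\mu_e$, so some edges survive. Conditions (C1)--(C3) pass to subgraphs. From now on we work in the surviving graph, where every vertex $v$ has degree $d_v=\sum_{e\ni v}\mu_e\ge\delta$.

For $e:ij$, put $s_e=\mu_e/\sqrt{d_id_j}$. Define the $I\times J$ matrix $S_{ij}=\sum_{e:ij}s_e$, and let
\[
Z_\ell=\tr\big((SS^\top)^\ell\big),\qquad\varrho_\ell=Z_{\ell-1}/Z_\ell .
\]
The positive semidefinite matrix $SS^\top$ fixes the vector $(\sqrt{d_i})_{i\in I}$. So $Z_\ell\ge1$, and since $Z_0\le K$,
\begin{equation}\label{eq:tele}
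\varrho_1\varrho_2\cdots\varrho_\ell\le K .
\end{equation}
For a given $\ell$, draw a closed walk $v_0,e_1,v_1,\dots,e_{2\ell},v_{2\ell}=v_0$ with $v_0\in I$, giving it probability $s_{e_1}\cdots s_{e_{2\ell}}/Z_\ell$. Vertices and edges may repeat. Below, $\PP$ and $\E$ refer to this walk.

\subsection{Intermediate Results}
\begin{lemma}\label{lem:back}
For $\ell\ge1$, $\PP(v_0=v_2)\le\varrho_\ell/\delta$.
\end{lemma}
\begin{proof}
By (C1), $(SS^\top)_{ii}=\sum_jA_{ij}^2/(d_id_j)\le\sum_jA_{ij}/(d_i\delta)=1/\delta$. Hence
\[
Z_\ell\,\PP(v_0=v_2)=\sum_i(SS^\top)_{ii}\big((SS^\top)^{\ell-1}\big)_{ii}\le Z_{\ell-1}/\delta.\qedhere
\]
\end{proof}

The next lemma shows that correlations along the walk decay at most geometrically.

\begin{lemma}\label{lem:slow}
Let $\ell\ge2$ and suppose $\PP(v_0=v_2)\le1/2$. Then $\E\ip{w_{e_1}}{x_{v_2}}\ge\gamma$, and
\[
\E\ip{w_{e_1}}{w_{e_{2t}}}\ge\gamma^{2(t-1)}\qquad\text{for }2\le t\le\ell .
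\]
\end{lemma}
\begin{proof}
Let $g=\E\ip{w_{e_1}}{x_{v_2}}$, and let $h(t)=\E\ip{w_{e_1}}{w_{e_{2t}}}$ for $1\le t\le\ell$. Traversing the walk backwards from $v_2$ preserves its law and exchanges $(v_0,e_1)$ with $(v_2,e_2)$. By (C3),
\[
2g=\E\big[\ip{w_{e_1}}{x_{v_2}}+\ip{w_{e_2}}{x_{v_0}}\big]\ge\tfrac12\cdot6\gamma-\tfrac12\cdot2\gamma=2\gamma .
\]

For each coordinate $c\in[d]$, let $(W_c)_{ij}=\sum_{e:ij}s_e(w_e)_c$, and let $X_c$ be the diagonal matrix with entries $(x_i)_c$. Put $M=(SS^\top)^{1/2}$. Expanding traces as sums over closed walks gives
\[
Z_\ell\,g=\sum_c\tr\big(W_cS^\top X_cM^{2\ell-2}\big),\qquad Z_\ell\,h(t)=\sum_c\tr\big(W_c(S^\top S)^{t-1}W_c^\top M^{2\ell-2t}\big).
\]
Since $\sum_cX_c^2\preceq\mathrm{Id}$, the Cauchy--Schwarz inequality for the Frobenius norm yields
\[
(Z_\ell\,g)^2\le\Big(\sum_c\|M^{\ell-2}W_cS^\top\|_F^2\Big)\Big(\sum_c\|X_cM^\ell\|_F^2\Big)\le Z_\ell\,h(2)\cdot Z_\ell .
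\]
Thus $h(2)\ge\gamma^2$.

Now take orthonormal eigenbases $(\phi_a)$ of $SS^\top$ and $(\psi_b)$ of $S^\top S$, with eigenvalues $\alpha_a\ge0$ and $\beta_b\ge0$. With the convention $0^0=1$,
\[
Z_\ell\,h(t)=\sum_{a,b}\Big(\sum_c(\phi_a^\top W_c\psi_b)^2\Big)\alpha_a^{\ell-t}\beta_b^{t-1}.
\]
The coefficients are nonnegative. For $3\le t\le\ell$ we have $\alpha^{\ell-2}\beta=(\alpha^{\ell-1})^{\frac{t-2}{t-1}}(\alpha^{\ell-t}\beta^{t-1})^{\frac1{t-1}}$, so H\"older's inequality gives $h(2)\le h(1)^{\frac{t-2}{t-1}}h(t)^{\frac1{t-1}}$. As $h(1)\le1$, we conclude that $h(t)\ge h(2)^{t-1}\ge\gamma^{2(t-1)}$.
\end{proof}

In the other direction, (C2) limits the correlation between the first edge and the second half of the walk.

\begin{lemma}\label{lem:far}
Let $\ell\ge2$. Let $z$ be one of the vectors carried by the configuration, chosen as a function of $(e_{\ell+1},\dots,e_{2\ell})$. Then $\E|\ip{w_{e_1}}z|\le\sqrt{\varrho_\ell/\delta}$.
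\end{lemma}
\begin{proof}
Let $Q_r(u,v)=Q_r(v,u)$ be the sum of $\prod s_e$ over the walks of length $r$ from $u$ to $v$. Define
\[
Y(i,v)=\sum_{j\in J}\frac{A_{ij}}{d_j}Q_{\ell-1}(j,v)^2 .
\]
Fix the second half of the walk, running from $v_\ell=v$ to $v_{2\ell}=i$. This fixes $z$. By Cauchy--Schwarz and (C2), the sum over the possible first halves is
\[
\sum_j\sum_{e:ij}s_e|\ip{w_e}z|\,Q_{\ell-1}(j,v)\le\Big(\sum_{e\ni i}\frac{\mu_e}{d_i}\ip{w_e}z^2\Big)^{1/2}Y(i,v)^{1/2}\le\sqrt{Y(i,v)/\delta}.
\]
Summing over the second halves and using Cauchy--Schwarz again,
\[
Z_\ell\,\E|\ip{w_{e_1}}z|\le\sum_{i\in I,\,v}Q_\ell(i,v)\sqrt{Y(i,v)/\delta}\le\delta^{-1/2}\Big(\sum_{i\in I,\,v}Q_\ell(i,v)^2\Big)^{1/2}\Big(\sum_{i\in I,\,v}Y(i,v)\Big)^{1/2}.
\]
The first sum on the right equals $Z_\ell$. Because $\sum_iA_{ij}=d_j$, the second equals $\sum_{j\in J,\,v}Q_{\ell-1}(j,v)^2=\tr((S^\top S)^{\ell-1})$, which is $Z_{\ell-1}$ since $\ell\ge2$.
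\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We claim that
\begin{equation}\label{eq:ratios}
\varrho_\ell\ge\delta\gamma^{4\lfloor\ell/2\rfloor}\ \text{ for all }\ell\ge1,\qquad\text{and moreover}\quad\varrho_2\ge\delta\gamma^2 .
\end{equation}
For $\ell=1$ we always have $v_0=v_2$, so Lemma~\ref{lem:back} gives $\varrho_1\ge\delta$. Let $\ell\ge2$. If $\PP(v_0=v_2)>1/2$, the same lemma gives $\varrho_\ell>\delta/2\ge\delta\gamma^2$, which suffices. Otherwise take $t=\lfloor\ell/2\rfloor+1$, so that $\ell+1\le2t\le2\ell$. Lemmas~\ref{lem:slow} and~\ref{lem:far}, with $z=w_{e_{2t}}$, give $\gamma^{2\lfloor\ell/2\rfloor}\le\sqrt{\varrho_\ell/\delta}$. When $\ell=2$ we may also take $z=x_{v_2}$, which gives $\gamma\le\sqrt{\varrho_2/\delta}$. This proves \eqref{eq:ratios}.

Substitute \eqref{eq:ratios} into \eqref{eq:tele}. For $\ell=3$ we get $\delta^3\gamma^6\le K$, which is the first bound. In general $\sum_{r\le\ell}4\lfloor r/2\rfloor\le\ell^2$, so $\delta\le K^{1/\ell}\gamma^{-\ell}$. The choice $\ell=\lceil\sqrt{\log K/\log(1/\gamma)}\,\rceil$ gives the second bound.
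\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}
For $i\in I$, let $\nu_i$ be the measure given by Lemma~\ref{lem:basic}(c) at $\theta_i$. Then
\begin{equation}\label{eq:bessel}
\sum_y\nu_i(y)\ip{y-\theta_i}z^2\le m\qquad\text{for all }z\text{ in the convex hull of }\Theta .
\end{equation}
Indeed, this holds for $z\in\Theta_l$ because $|\ip wz|\le\|P_lw\|$, and the left side is convex in $z$. Put $\zeta=\Delta^2/16$, and discard the points $y$ with $|\ip{y-\theta_i}{\theta_i}|>\zeta$. By \eqref{eq:bessel}, this removes mass at most $m/\zeta^2$ from $\nu_i$.

Each $\Theta_k$ has a $(\Delta/4)$-net of size at most $(1+8/\Delta)^m$. So $\Theta$ can be partitioned into at most $K(9/\Delta)^m$ cells of diameter at most $\Delta/2$, each lying in one subspace. Let $J$ be the set of cells. For each remaining point $y$ in the support of $\nu_i$, join $i$ to the cell of $y$ by an edge $e$, and set
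\[
x_i=\theta_i,\qquad w_e=\frac{y-\theta_i}2,\qquad\mu_e=\frac{\Delta^4}{4m}\nu_i(y).
\]
We check that this is a $\gamma$-configuration with $\gamma=\zeta/2=\Delta^2/32$.

Every $y\in\Alt_i$ has $\|y-\theta_i\|\ge\Delta$. So parts (a) and (c) of Lemma~\ref{lem:basic} give $\Delta^4\nu_i(V_k)\le4m$ for every $k$, which implies (C1). Condition (C2) follows from \eqref{eq:bessel}, since $\Theta=-\Theta$ and hence every $w_e$ lies in its convex hull.

For (C3), let $y$ and $y'$ lie in the same cell, and write $w=y-\theta_i$ and $w'=y'-\theta_{i'}$. Then
\[
\ip w{\theta_{i'}}+\ip{w'}{\theta_i}=\ip w{\theta_i}+\ip{w'}{\theta_{i'}}+\|\theta_{i'}-\theta_i\|^2+\ip{y-y'}{\theta_{i'}-\theta_i}.
\]
The first two terms on the right add up to at least $-2\zeta$. The last two vanish if $i=i'$. If $i\ne i'$, then $\|\theta_{i'}-\theta_i\|\ge\Delta$ and $\|y-y'\|\le\Delta/2$, so they add up to at least $\Delta^2/2=8\zeta$. Dividing by $2$ gives (C3).

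There are at most $2K(9/\Delta)^m$ vertices. Proposition~\ref{prop:key} therefore gives
\[
\sum_{i\in I}C(\theta_i)\le\frac{256mK}{\Delta^4}+\frac{4m}{\Delta^4}\cdot2K\Big(\frac9\Delta\Big)^m\cdot\frac{32}{\Delta^2}\exp\Big(2\sqrt{\log K\,\log(32/\Delta^2)}\Big).
\]
The first term is at most the second, and \eqref{eq:avg} follows. \qed

\subsection{Proof of Theorem \ref{thm:lines}}
Changing the sign of a probe does not change $C$, so assume $\theta_i=\rho_iu_i$ with $\rho_i>0$. Take the measure of Lemma~\ref{lem:basic}(c), divide its points by $\rho_i$, and multiply its weights by $\rho_i^2$. The resulting measure $\nu_i$ has mass $\rho_i^2C(\theta_i)$ and satisfies
\begin{equation}\label{eq:bessel2}
\sum_y\nu_i(y)\ip{y-u_i}z^2\le1\qquad\text{for all }z\text{ in the convex hull of }\{\pm u_k\}.
\end{equation}
Its points have the form $y=\tau v$, with $v\in\{\pm u_k:k\ne i\}$ and $0\le\tau\le1/\rho$.

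Put $\zeta=(1-\kappa)/4$, and discard the points with $|\ip{y-u_i}{u_i}|>\zeta$. They have mass at most $\zeta^{-2}$. The remaining points satisfy $\tau\ip v{u_i}\ge1-\zeta$, so $\tau\ge1-\zeta\ge3/4$. Define the \emph{scale} of such a point to be the $r\in\{1,2,4,\dots\}$ with $r/2\le\tau<r$, and note that $r\le2/\rho$. Let $M_r$ be the remaining mass at scale $r$, summed over $i$. Then
\begin{equation}\label{eq:scales}
\sum_i\rho_i^2C(\theta_i)\le K\zeta^{-2}+\sum_rM_r .
\end{equation}

Fix $r$, and let $I=[K]$ and $J=\{\pm u_k\}$. For each remaining point $y=\tau v$ of $\nu_i$ at scale $r$, join $i$ to $v$ by an edge $e$, and set
\[
x_i=u_i,\qquad w_e=\frac{y-u_i}{2r},\qquad\mu_e=\zeta^2r^2\nu_i(y).
\]
Such a point has
\[
\ip{y-u_i}v\ge\tau-\kappa\ge\tau\Big(1-\frac\kappa{1-\zeta}\Big)\ge3\zeta\tau\ge\zeta r .
\]
So \eqref{eq:bessel2} with $z=v$ gives (C1), and hence also $M_r\le2K^2/(\zeta r)^2$. Condition (C2) follows from \eqref{eq:bessel2}, because $\tau+1\le2r$ places every $w_e$ in the convex hull. For two edges at $v$, coming from $(i,\tau v)$ and $(i',\tau'v)$,
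\[
\ip{\tau v-u_i}{u_{i'}}+\ip{\tau'v-u_{i'}}{u_i}\ge\Big(\frac\tau{\tau'}+\frac{\tau'}\tau\Big)(1-\zeta)-2\ip{u_i}{u_{i'}}\ge2(1-\zeta)-2\ip{u_i}{u_{i'}} .
\]
The right side is at least $6\zeta$ if $i\ne i'$, and equals $-2\zeta$ if $i=i'$. So (C3) holds with $\gamma=\zeta/(2r)$.

The graph has $3K$ vertices, and Proposition~\ref{prop:key} gives the two bounds
\[
M_r\le\frac{12K^{4/3}}{\zeta^4},\qquad M_r\le\frac{6K}{\zeta^3r}\exp\Big(2\sqrt{\log K\,\log\big(4/(\zeta\rho)\big)}\Big).
\]
In \eqref{eq:scales}, use the first bound for the at most $1+\frac13\log_2K$ scales with $r<K^{1/3}$. For the other scales use $M_r\le2K^2/(\zeta r)^2$, which sums to at most $3K^{4/3}/\zeta^2$. This proves the first estimate of the theorem. Using the second bound at every scale, together with $\sum_r1/r\le2$, proves the second. \qed
\end{appendices}

\end{document}
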